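\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathptmx}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\title{The quantitative Machiavellian frontier of top trading cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a housing market rule that rarely violates the axioms behind top trading cycles (TTC) must usually agree with TTC. There are three main findings. First, every departure from TTC is exposed by changing the reports of just two agents: this reveals a violation of individual rationality, pair-efficiency, strategy-proofness or non-bossiness. Second, this gives a housing market counterpart of the quantitative Gibbard--Satterthwaite theorem. With $n$ agents and uniformly random preferences, a rule that violates these four axioms with total probability $\varepsilon$ differs from TTC with probability at most $n^8\varepsilon$. A polynomial bound holds whenever preferences are independent and each ordered pair of objects heads each agent's ranking with inverse polynomial probability. Third, truncation-invariance, which suffices for the exact characterization, yields no such theorem. For independent preferences with one popular house, we construct a Pareto efficient and truncation-invariant rule that violates individual rationality with probability $n^{-\Omega(\log n)}$ and differs from TTC with probability tending to one.
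\end{abstract}

\section{Introduction}

In the housing market of \cite{SS}, each of $n$ agents owns one object and ranks all objects strictly. Gale's top trading cycles (TTC) rule selects the unique core allocation \citep{RP}, and neither an agent nor a group can manipulate it \citep{Roth,Bird}.

The case for TTC rests largely on uniqueness theorems. \cite{Ma} showed that no other rule is individually rational, Pareto efficient and strategy-proof. \cite{Tak} replaced efficiency with ontoness and non-bossiness. \cite{Ekici} weakened Pareto efficiency to pair-efficiency, and \cite{EY} showed that strategy-proofness and minimal protections for individuals and pairs suffice. \cite{GT} identified the preference domains on which the theorems of Ma and Ekici hold. \cite{CJZZ} asked how far the incentive axiom can be relaxed, and called the boundary the \emph{Machiavellian frontier} of TTC. They proved that truncation-invariance can take the place of strategy-proofness in the theorems of Ma and Ekici. Other relaxations are due to \cite{APT} and \cite{CF}.

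All these theorems impose their axioms at every profile, and the standard proofs use very special profiles, in which every member of a trading cycle ranks her endowment immediately after her TTC assignment. In a large random market cycles are long, and such profiles almost never occur. The theorems therefore leave open that some quite different rule satisfies the axioms on all but a negligible set of profiles. A designer might be perfectly content with such a rule. We ask whether one exists, and how the answer depends on the incentive axiom.

The closest precedent is in voting. \cite{FKKN}, \cite{IKM} and \cite{MR} proved that a voting rule far from all strategy-proof rules is manipulable with inverse polynomial probability. We know of no earlier result of this kind for TTC. Our contribution has three parts.

First, we prove a local characterization (Theorem 1). If a rule differs from TTC at a profile, then it violates individual rationality, pair-efficiency, strategy-proofness or non-bossiness within a small set of profiles in which the same two agents change their reports. Only the first two entries of the changed reports need to be specified, however long the trading cycles are and however many steps TTC takes. The proof uses option sets, as in \cite{BP}, and two-agent restrictions of a rule, as in \cite{RA}. \cite{Alva} showed that group strategy-proofness can be verified by checking individuals and pairs at all profiles. Theorem 1 instead determines the allocation at one profile from the behavior of the rule around that profile.

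Second, we obtain a quantitative characterization (Theorem 2). Under uniformly random preferences, suppose that an individually rational and pair-efficient rule differs from TTC with probability $\delta$. Let a random agent submit a random report. With probability at least $\delta/n^8$, she either gains or helps another agent at no cost to herself. The theorem also allows individual rationality and pair-efficiency to fail occasionally. It covers all independent preference distributions in which every ordered pair of objects can be ranked first and second. Passing from two-agent restrictions to probabilities has a precedent in \cite{IKM}.

Third, we show that the frontier moves when axioms hold only approximately (Theorem 3). We construct a rule that is Pareto efficient and truncation-invariant at every profile. Under a distribution covered by Theorem 2, in which one house is more popular than the others, its probability of violating individual rationality falls faster than any power of $n$. Yet it almost always breaks a cycle of first choices. Thus truncation-invariance and group strategy-proofness are interchangeable in the exact characterization, but not in the quantitative one.

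Theorems 1 and 2 use non-bossiness, which the exact theorems of Ma and Ekici do not need. Without it we obtain a weaker bound, which is quasi-polynomial for any fixed number of TTC steps (Theorem 4). Table 1 summarizes the findings.

\begin{center}
{\bf Table 1.} Probability of departing from TTC, divided by probability of violating the axioms

\smallskip
{\small
\begin{tabular}{l|l|l|l}
\hline
Incentive axioms & Part of TTC & Worst-case ratio & Source\\
\hline
SP and NB & whole allocation & $n^{\Theta(1)}$ & Theorem 2, Example 2\\
SP & first $r$ steps & at most $n^{O(r\log n)}$ & Theorem 4\\
BI & first step & $n^{\Theta(\log n)}$ & Theorems 3 and 4\\
TI & first step & at least $n^{\Omega(\log n)}$ & Theorem 3\\
\hline
\end{tabular}}
\end{center}
Every row also includes individual rationality and pair-efficiency. SP, NB, BI and TI abbreviate strategy-proofness, non-bossiness, bounded invariance and truncation-invariance. The worst case is over all rules and all Luce distributions with weights in $[1,n]$, defined in Section 3.

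Section 2 sets out the model. Section 3 defines approximate versions of the axioms. Section 4 proves the two characterizations. Section 5 treats weaker incentive axioms and sharpness, and Section 6 concludes.

\section{Preliminaries}

\subsection{Model}

There are $n\geq2$ \textbf{agents}, $N=\{1,\ldots,n\}$, and $n$ \textbf{objects}, $H=\{\omega_1,\ldots,\omega_n\}$. Object $\omega_i$ is the \textbf{endowment} of agent $i$. Her \textbf{preference} $P_i$ is a strict ranking of $H$, with weak version $R_i$. A \textbf{profile} is a list $P=(P_i)_{i\in N}$, and $(P'_i,P_{-i})$ is the profile obtained by replacing $P_i$ with $P'_i$. An \textbf{allocation} is a bijection $\mu:N\to H$. A \textbf{rule} $\varphi$ maps profiles to allocations.

\subsection{Axioms}

An allocation $\mu$ is \textbf{individually rational} at $P$ if $\mu_iR_i\omega_i$ for all $i$. It is \textbf{Pareto efficient} if no other allocation is weakly preferred by everybody. It is \textbf{pair-efficient} if no agents $i,j$ have $\mu_jP_i\mu_i$ and $\mu_iP_j\mu_j$. A rule has one of these properties if all the allocations it selects do.

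A rule is \textbf{strategy-proof} if no agent ever gains by changing her report. It is \textbf{non-bossy} if a change of report that preserves the agent's own assignment preserves the whole allocation. Together these two properties are equivalent to group strategy-proofness \citep{Papai,Tak}.

A preference $P'_i$ is a \textbf{truncation} of $P_i$ at $a$ if every object above $a$ in $P'_i$ has the same rank in both preferences. Following \cite{CJZZ}, a rule is \textbf{truncation-invariant} if $\varphi_i(P'_i,P_{-i})=\varphi_i(P)$ whenever $P'_i$ is a truncation of $P_i$ at $\varphi_i(P)$.

Following \cite{BH}, a rule is \textbf{boundedly invariant at $P$} if, whenever $P'_i$ and $P_i$ coincide from the top down to and including an object $a$, the same agent receives $a$ at $P$ and at $(P'_i,P_{-i})$. It is boundedly invariant if this holds at every $P$.

\subsection{The top trading cycles rule}

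At each step of the TTC algorithm, every remaining agent points to the owner of her best remaining object. All cycles then trade and leave. The resulting rule is denoted by $\tau$. An allocation \textbf{executes} a cycle if it gives every member the object she points to. We use the standard fact that removing cycles one at a time, in any order, produces the same cycles and the same allocation.

\section{Approximate axioms in random markets}

Throughout, the preferences $P_1,\ldots,P_n$ of a random profile are independent, and $\nu_i$ denotes the distribution of $P_i$. For $\lambda>0$, the market is \textbf{$\lambda$-diverse} if, for every agent $i$ and all distinct objects $a,b$,
\[
\Pr[P_i\text{ ranks $a$ first and $b$ second}]\geq\lambda .
\]
Three examples are useful.
\begin{enumerate}[(i)]
\item Under \textbf{impartial culture} each $\nu_i$ is uniform, and $\lambda=1/(n(n-1))$.
\item Under a \textbf{Luce distribution} each agent attaches fixed positive weights to the objects. She builds her ranking from the top by sampling without replacement, with probabilities proportional to the weights. If all weights lie in $[1,W]$, we may take $\lambda=(nW)^{-2}$.
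\item Start from any profile, and independently replace each preference by a uniform one with probability $\eta>0$. We may take $\lambda=\eta/n^2$.
\end{enumerate}

Write $P'=(P'_i,P_{-i})$. We call $P'_i$ a \textbf{manipulation} by $i$ at $P$ if either
\[
\varphi_i(P')\,P_i\,\varphi_i(P),
\qquad\text{or}\qquad
\varphi_i(P')=\varphi_i(P)\ \text{ and }\ \varphi_j(P')\,P_j\,\varphi_j(P)\text{ for some }j .
\]
A rule admits no manipulation exactly when it is strategy-proof and non-bossy. Define
\begin{align*}
\delta(\varphi)&=\Pr[\varphi(P)\neq\tau(P)],\\
\delta_r(\varphi)&=\Pr[\varphi(P)\text{ fails to execute some cycle from the first $r$ steps of TTC at }P],\\
\varepsilon_A(\varphi)&=\Pr[\varphi(P)\text{ is not individually rational or not pair-efficient}],\\
\varepsilon_M(\varphi)&=\Pr[P'_i\text{ is a manipulation by $i$ at }P].
\end{align*}
In the last line, $i$ is a uniformly random agent and $P'_i$ is a fresh draw from $\nu_i$. So $\varepsilon_M$ is the success probability of a blind misreport. It is at most the probability that some manipulation exists at $P$. Note also that $\delta_1\leq\delta_2\leq\cdots\leq\delta_n=\delta$.

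\section{New characterizations}

Fix a profile $P$. For every agent $i$ and every ordered pair $(a,b)$ of distinct objects, choose an arbitrary preference $[a,b]_i$ that ranks $a$ first and $b$ second. The \textbf{test set} $D_i$ consists of these preferences and $P_i$. For $i\neq j$, the \textbf{grid} of $i$ and $j$ is
\[
\mathcal G_{ij}=\{Q:\ Q_i\in D_i,\ Q_j\in D_j,\ Q_k=P_k\text{ for all }k\neq i,j\}.
\]

\begin{Theorem}
Let $\varphi$ be any rule, and suppose that $\varphi(P)\neq\tau(P)$. For every choice of test sets, there are agents $i\neq j$ and a profile $Q\in\mathcal G_{ij}$ such that $\varphi(Q)$ is not individually rational, or $\varphi(Q)$ is not pair-efficient, or some report in $D_i$ is a manipulation by $i$ at $Q$.
\end{Theorem}

The idea is that influence implies access: an agent who can affect what another agent receives can also obtain that agent's endowment. This fact involves only two agents. Applying it to one agent and each other agent in turn, always from the same profile $P$, lets us travel around a long cycle without accumulating changes of report.

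\begin{proof}
Suppose that no such violation exists. Then allocations on every grid are individually rational and pair-efficient. Say that an agent can \emph{reach} an object, given the other reports, if some report in her test set gives it to her. On every grid, each of the two agents satisfies the following.
\begin{enumerate}
\item[(S)] She receives the best object she can reach, according to her report.
\item[(B)] If a change of her report preserves her assignment, it preserves the other agent's assignment.
\end{enumerate}
Indeed, if (B) failed, the other agent would strictly prefer one of the two outcomes, and the change in that direction would be a manipulation.

Let $\mu=\varphi(P)$, and let $O_i$ be the set of objects that $i$ can reach against $P_{-i}$. By ranking her endowment first she obtains it, so $\omega_i\in O_i$.

\begin{Lemma}
If $\omega_j\notin O_i$, then $\varphi_j(Q_i,P_{-i})=\mu_j$ for every $Q_i\in D_i$.
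\end{Lemma}

\begin{proof}
Put $w=\omega_j$. For $X\in D_i$ and $Y\in D_j$, let $f(X,Y)$ be the pair of objects assigned to $i$ and $j$ at the corresponding profile of $\mathcal G_{ij}$. Let $O(Y)$ be the set of objects that $i$ can reach against $Y$.

Suppose the lemma fails. Then there are $X,X'\in D_i$ and objects $p,c$ such that $f(X,P_j)=(p,c)$, while at $(X',P_j)$ agent $j$ receives an object worse than $c$. We have $p\neq w$ by hypothesis, and $c\neq w$ by individual rationality at $(X',P_j)$.

Let $A=[w,p]_i$. By (S) and (B) for $i$, $f(A,P_j)=(p,c)$. By (S) and (B) for $j$, the outcome is the same if $j$ ranks $c$ first. Since $A$ ranks $w$ first, we conclude that
\begin{equation}\label{eq:top}
f(A,Y)=(p,c)\quad\text{and}\quad w\notin O(Y)\qquad\text{for every $Y\in D_j$ that ranks $c$ first.}
\end{equation}

Let $T=[c,w]_j$. Agent $j$ cannot reach $c$ against $X'$, so individual rationality gives $f(X',T)=(y,w)$ for some $y\neq w$. Thus $y\in O(T)$. Also $y\neq p$, by (B) and \eqref{eq:top}. Let $B=[w,y]_i$. Since $w\notin O(T)$, (S) and (B) give
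\[
f(B,T)=(y,w).
\]
In particular, $j$ cannot reach $c$ against $B$.

At $(B,[y,w]_j)$, agent $j$ receives $y$ or $w$. If she received $w$, then (B) would give $i$ the object $y$, and both agents would gain by swapping. Hence $j$ can reach $y$ against $B$, and so $y\neq c$.

Let $T'=[c,y]_j$. At $(B,T')$, agent $j$ receives $y$. So $i$ does not receive $y$, and by \eqref{eq:top} she does not receive $w$. By (S), $y\notin O(T')$.

Finally, let $C=[y,p]_i$. Against $T'$, agent $i$ can reach $p$ but not $y$. Hence \eqref{eq:top}, (S) and (B) give $f(C,T')=(p,c)$. By (S) and (B) for $j$, also $f(C,T)=(p,c)$. But $C$ ranks $y$ first and $y\in O(T)$. This contradicts (S).
\end{proof}

\begin{Lemma}
If $a\in O_i$ and $a\,R_j\,\mu_j$, then $\omega_j\in O_i$.
\end{Lemma}

\begin{proof}
Suppose $\omega_j\notin O_i$, so that $j\neq i$. By Lemma 1, agent $j$ receives $\mu_j$ whichever report in $D_i$ agent $i$ makes. Hence $\mu_j\notin O_i$, and therefore $a\,P_j\,\mu_j$. If $i$ reports $[\mu_j,a]_i$, she receives $a$ while $j$ receives $\mu_j$. This allocation is not pair-efficient.
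\end{proof}

Among the TTC cycles at $P$ that $\mu$ does not execute, take one from the earliest step. Write it as $j_1\to j_2\to\cdots\to j_L\to j_1$, where $i=j_L$ does not receive $\omega_{j_1}$. Since $\mu$ executes all cycles of earlier steps, every member of this cycle receives an object that is still present at its step. Therefore
\[
\omega_{j_{s+1}}\,R_{j_s}\,\mu_{j_s}\quad(s<L),\qquad\text{and}\qquad\omega_{j_1}\,P_i\,\mu_i .
\]
Starting from $\omega_{j_L}\in O_i$, Lemma 2 successively places $\omega_{j_{L-1}},\ldots,\omega_{j_1}$ in $O_i$. So $i$ can reach an object that she prefers to $\mu_i$, contrary to (S).
\end{proof}

Theorem 1 places no restriction on the test preferences below their second entries. We may therefore draw them at random, which gives the main result.

\begin{Theorem}
Suppose that preferences are independent and the market is $\lambda$-diverse. Let $\Lambda=1+1/\lambda$. Every rule $\varphi$ satisfies
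\[
\delta(\varphi)\ \leq\ \binom n2\Lambda^2\,\varepsilon_A(\varphi)+n(n-1)\Lambda^3\,\varepsilon_M(\varphi).
\]
\end{Theorem}

\begin{proof}
Draw the profile $P$. Independently of $P$ and of each other, draw the preferences $[a,b]_i$ from $\nu_i$ conditioned on ranking $a$ first and $b$ second. Label the members of $D_i$ as $Q_i^x$, where $Q_i^0=P_i$ and $Q_i^{(a,b)}=[a,b]_i$. Let $\nu_i^x$ be the distribution of $Q_i^x$. A preference $U$ has only one top pair, so
\begin{equation}\label{eq:density}
\sum_x\nu_i^x(U)\leq\nu_i(U)+\nu_i(U)/\lambda=\Lambda\,\nu_i(U).
\end{equation}

Fix $i\neq j$, and let $Q^{xy}$ be the profile in which $i$ reports $Q_i^x$, agent $j$ reports $Q_j^y$, and the others report as in $P$. By independence and \eqref{eq:density},
\[
\sum_{x,y}\Pr[\varphi(Q^{xy})\text{ is not individually rational or not pair-efficient}]\leq\Lambda^2\varepsilon_A(\varphi).
\]
Let $m_i$ be the probability that a fresh draw from $\nu_i$ is a manipulation by $i$ at $P$. For $x'\neq x$, the preference $Q_i^{x'}$ is independent of $Q^{xy}$. Applying \eqref{eq:density} three times gives
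\[
\sum_{x\neq x'}\sum_y\Pr[Q_i^{x'}\text{ is a manipulation by $i$ at }Q^{xy}]\leq\Lambda^3m_i .
\]
By Theorem 1, one of these events occurs, for some $i$ and $j$, whenever $\varphi(P)\neq\tau(P)$. Sum the first inequality over unordered pairs and the second over ordered pairs, and use $\sum_im_i=n\,\varepsilon_M(\varphi)$.
\end{proof}

Under impartial culture $\Lambda\leq n^2$, and we obtain the following.

\begin{Corollary}
Under impartial culture, $\delta(\varphi)\leq n^6\varepsilon_A(\varphi)+n^8\varepsilon_M(\varphi)$. In particular, if $\varphi$ is individually rational and pair-efficient, then a uniformly random report by a uniformly random agent is a manipulation with probability at least $\delta(\varphi)/n^8$.
\end{Corollary}

\noindent\textbf{Remark:} The inequality in Theorem 2 is linear. It therefore extends, by averaging, to correlated preferences that are independent and $\lambda$-diverse conditional on a common state, such as the qualities of the houses. The blind misreport is then drawn conditional on that state.

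\section{Discussions}

\subsection{On truncation-invariance}

\cite{CJZZ} proved that TTC is the only individually rational, pair-efficient and truncation-invariant rule. The next theorem shows that their result has no counterpart of Theorem 2, even if only individual rationality is allowed to fail.

\begin{Theorem}
For every $n\geq8$ there are a rule $\gamma$ and a number $W\in[1,4n^{1/3}]$ with the following properties. The rule is Pareto efficient, truncation-invariant and boundedly invariant. Under the Luce distribution in which every agent gives weight $W$ to $\omega_1$ and weight $1$ to each other object,
\[
\Pr[\gamma(P)\text{ is not individually rational}]\leq n^{-(\log_2n-3)/18}
\qquad\text{and}\qquad
\delta_1(\gamma)\geq1-10n^{-1/6}.
\]
\end{Theorem}

This market is $\lambda$-diverse with $\lambda=1/(4n^2)$, so Theorem 2 applies to it with a factor $O(n^8)$.

The rule modifies the path-following form of TTC \citep{AS}. It refuses long cycles. To preserve efficiency, it then guarantees each refused object to the agent who first claimed it. The owner of that object is in danger only if the path shrinks all the way back to her. The rule also refuses any cycle that would cover more than half of the distance back, so a violation needs about $\log n$ unlikely events in succession.

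\medskip
\noindent\textbf{The guarded trading cycles rule.} Let $k=\lfloor(\log_2n)/3\rfloor$, $K=2^k$ and $W=4K$.

\emph{Phase 1} maintains a path $(i_1,\ldots,i_\ell)$ of unassigned agents, initially consisting of agent $1$ alone. Each $i_s$ with $s<\ell$ has a pending request for $\omega_{i_{s+1}}$. We call a request for $\omega_{i_s}$ a request for \emph{position} $s$. Let $b_s$ be the largest position that has been refused since $i_s$ joined the path, with $b_s=-\infty$ if there is none. The \emph{head} $i_\ell$ requests the best object that she has not yet requested.
\begin{enumerate}[(1)]
\item If the object is already assigned, she moves on to her next request.
\item If it is unassigned and its owner is off the path, the owner is appended to the path.
\item If its owner is $i_s$, the request is \emph{refused} when
\begin{equation}\label{eq:guard}
s\geq2\qquad\text{and}\qquad\ell-s\geq\min\{K,\ s-b_s\},
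\end{equation}
and the head moves on to her next request. Otherwise it is \emph{granted}: the agents $i_s,\ldots,i_\ell$ receive the objects they last requested and leave. If $s\geq2$, then $i_{s-1}$ becomes the head and moves on to her next request.
\end{enumerate}
A request for $\omega_1$ is always granted and ends Phase 1, so no head exhausts her ranking. \emph{Phase 2} applies TTC to the remaining agents and their endowments. Call the resulting rule $\gamma$.

\begin{proof}[Proof of Theorem 3]
Suppose position $t$ is refused. From then on $b_s\geq t\geq s$ for $2\leq s\leq t$, so \eqref{eq:guard} refuses every request for these positions. This proves:
\begin{enumerate}
\item[(F)] Once position $t$ is refused, $i_1,\ldots,i_t$ stay on the path until Phase 1 ends, and the pending requests of $i_1,\ldots,i_{t-1}$ are their final assignments.
\end{enumerate}

\begin{Lemma}
The rule $\gamma$ is Pareto efficient and boundedly invariant.
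\end{Lemma}

\begin{proof}
In Phase 1, an agent moves past an object only after it has been assigned or refused. In either case, by (F), its final recipient is already determined and has already made her last request. Order the agents of Phase 1 by the times of their last requests, and place after them the agents of Phase 2 in the order of their TTC steps. Every object that an agent prefers to her assignment goes to an earlier agent. So $\gamma(P)$ is a serial dictatorship outcome, and it is Pareto efficient.

Let $P_i$ and $P'_i$ coincide down to $a$. The two runs agree until $i$ requests an object below $a$. If she does so in Phase 1, the recipient of $a$ is determined by then. Otherwise Phase 1 is the same in both runs. If $a$ survives it, the two runs of Phase 2 agree until $a$ is assigned.
\end{proof}

\begin{Lemma}
The rule $\gamma$ is truncation-invariant.
\end{Lemma}

\begin{proof}
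Let $a=\gamma_i(P)$, let $P'_i$ be a truncation of $P_i$ at $a$, and put $P'=(P'_i,P_{-i})$. If $a$ has rank $q$ in $P'_i$, then the two preferences share their first $q-1$ entries, and $a$ has rank at least $q$ in $P_i$.

Suppose $i$ never joins the path at $P$. Then Phase 1 is the same at $P'$. Since TTC is strategy-proof, $a$ is the best object she can obtain in Phase 2 according to $P_i$, and hence also according to $P'_i$. So she receives $a$.

Otherwise the two runs agree up to the moment $T$ at which $i$ is about to make her $q$th request. Let $p$ be her position. Call the agents $i_1,\ldots,i_p$ and their endowments \emph{inner}. Call the other agents and objects that are unassigned at $T$ \emph{outer}. Let $T_1\geq T$ be the moment at which $i$ requests $a$ in the run at $P$.

If $a$ is inner, say at position $s$, her request is granted at $P$. At $P'$ she makes the same request with the same path and a weakly smaller $b_s$. By \eqref{eq:guard} it is again granted.

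Now let $a$ be outer, and suppose that $\gamma_i(P')\neq a$. Call a stretch of a run \emph{free} if all requests for inner objects in it are refused and no request for an outer object is refused. After $T$, granting an inner request gives $i$ the object she last requested. By (F), refusing an outer request has the same consequence. Hence the run at $P$ is free from $T$ to $T_1$. Likewise, the run at $P'$ is free from $T$ to the moment $T'$ at which $a$ leaves in a cycle that excludes $i$.

In a free stretch starting at $T$, the cycles that leave are TTC cycles of the market formed by the outer agents. Each outer agent therefore requests nothing below her TTC assignment in that market, and receives that assignment if she leaves. Let $Z$ be the set of agents who leave between $T$ and $T_1$ at $P$. Every outer object that they request there is owned by a member of $Z$. Between $T$ and $T'$ at $P'$, members of $Z$ make only requests that they also made at $P$. So if a member of $Z$ is appended behind an agent $j\notin Z$ at $P'$, only members of $Z$ act and leave until $j$ is the head again. At that point the object $j$ requested is assigned and the path is as before. The effect on the path is the same as at $P$ after $T_1$, where this object is assigned already.

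We claim that the run at $P$ from $T_1$ reproduces, in order, the requests that agents outside $Z$ make between $T$ and $T'$ at $P'$, with the same paths and the same grants and refusals. Argue by induction on these requests. By the preceding paragraph, only a request for a position $s$ on the path needs checking. Let $b_s$ and $b'_s$ be the current values in the runs at $P$ and $P'$.

\textbf{Case 1}, $s\leq p$. The request is refused at $P'$. Every refusal since $T$ at $P'$ concerns an inner object and has also occurred at $P$. For members of $Z$ it occurred between $T$ and $T_1$, and for the others this is the induction hypothesis. Thus $b_s\geq b'_s$, and the request is refused at $P$.

\textbf{Case 2}, $s>p$. The request is granted at $P'$. At $P$, agent $i_s$ joined the path no earlier than $T_1$. By the induction hypothesis, every refusal since then has a counterpart at $P'$ after $i_s$ joined. Thus $b_s\leq b'_s$, and the request is granted at $P$.

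This proves the claim. So $a$ leaves in a cycle that excludes $i$ at $P$ as well, contradicting $a=\gamma_i(P)$.
\end{proof}

We turn to individual rationality. Define the \emph{margin} of a past refusal of position $t$ as the smallest length the path has had since that refusal, minus $t$. Let $G$ be the minimum of $K$ and all margins. It starts at $K$ and never increases. An agent can end up below her endowment only if her request for it is refused, and this makes $G=0$.

\begin{Lemma}
Suppose that $G\geq1$ and that a request for a position $s\geq2$ lowers $G$ to $G'$. Then $G'\geq\lfloor G/2\rfloor$. Moreover, either $\ell-G<s\leq\ell$, or $\beta<s\leq\beta+G$, where $\beta$ is the largest position refused so far.
\end{Lemma}

\begin{proof}
Every previously refused position $t$ satisfies $\ell-t\geq G$.

If the request is refused, then $G'=\ell-s<G\leq K$. So $s>\ell-G$, and \eqref{eq:guard} gives $\ell-s\geq s-b_s$. Hence $2G'\geq\ell-b_s\geq G$.

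If it is granted, then $G'=s-1-t$ for a refusal of some position $t$ whose margin has just decreased. The path has had length at least $s$ ever since that refusal, so $i_s$ was already on it then. Thus $b_s\geq t$, and the grant implies $\ell-s<s-t$. It follows that $2(s-t)>\ell-t\geq G$, so $G'\geq\lfloor G/2\rfloor$. Finally, $s>\beta$ by (F), and $s-1-\beta\leq G'<G$.
\end{proof}

Reveal the random preferences one request at a time. Suppose that at each request at most $g$ objects other than $\omega_1$ are marked, as a function of the history. The conditional probability of requesting a marked object is at most $g/W$ times that of requesting $\omega_1$. Since $\omega_1$ is requested exactly once in Phase 1, the probability of any further marked request, given any history, is at most $g/W$.

By Lemma 5, before $G$ reaches $0$ it must take a value in each interval $[2^j,2^{j+1})$, for $j=k-1,\ldots,0$, and then decrease from that value. Such a decrease requires a request for one of at most $2G<2^{j+2}$ objects determined by the history. Conditioning successively on the first visits to these intervals, we obtain
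\[
\Pr[\gamma(P)\text{ is not individually rational}]\leq\prod_{j=0}^{k-1}\frac{2^{j+2}}{W}=2^{-k(k+1)/2}\leq n^{-(\log_2n-3)/18}.
\]

It remains to bound $\delta_1(\gamma)$. Initially the path grows along first choices, until some head's first choice is on the path. That request closes a cycle of the first step of TTC. If it is refused, the cycle is not executed. The initial growth reaches length $\ell$ with probability
\[
\prod_{m=1}^{\ell-1}\frac{n-m}{n-1+W}\leq e^{-(\ell-1)^2/(2n)} .
\]
The closing request is granted only if it is for $\omega_1$ or for one of the last $K$ positions. These objects have total weight at most $5K$. Therefore
\[
1-\delta_1(\gamma)\leq\frac{5K}{n}\sum_{\ell\geq1}e^{-(\ell-1)^2/(2n)}\leq\frac{5K}{n}\Big(1+\sqrt{\pi n/2}\Big)\leq\frac{10K}{\sqrt n}\leq10n^{-1/6}. \qedhere
\]
\end{proof}

\subsection{On non-bossiness}

What survives of Theorem 2 under Ekici's axioms alone? Call a profile \emph{SP-bad} if the allocation selected there is not individually rational or not pair-efficient, or if some agent gains there from some misreport. Call it \emph{BI-bad} if the allocation is not individually rational or not pair-efficient, or if bounded invariance fails there. Let $\varepsilon_{SP}(\varphi)$ and $\varepsilon_{BI}(\varphi)$ be the probabilities of these events.

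\begin{Theorem}
Under any Luce distribution with weights in $[1,W]$, every rule $\varphi$ and every $r\geq1$ satisfy
\[
\delta_r(\varphi)\leq(n^4W)^{3r\lceil\log_2n\rceil}\,\min\{\varepsilon_{SP}(\varphi),\varepsilon_{BI}(\varphi)\}.
\]
\end{Theorem}

\cite{Ekici} uses pair-efficiency to shorten an unexecuted cycle by one agent. We use it to cut the cycle in half. For bounded invariance and $r=1$, Theorem 3 shows that the order $\log n$ of the exponent cannot be improved.

\begin{proof}
Fix one of the two meanings of ``bad''. A \emph{lift} moves one object upwards in one agent's ranking. Fix a profile $P$. Cycles and steps below always refer to TTC at $P$.

\begin{Lemma}
Suppose that at $Q$ all agents of steps $1,\ldots,t$ report as in $P$, and that $\varphi(Q)$ fails to execute a cycle from these steps. Then at most $3t\lceil\log_2n\rceil$ lifts lead from $Q$ to a bad profile.
\end{Lemma}

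\begin{proof}
We use induction on $t$. The case $t=0$ is vacuous. We shall make at most $3\lceil\log_2n\rceil$ lifts, all by agents of step $t$. We are done if any profile we meet, including $Q$, is bad. By the induction hypothesis, we are also done if a cycle of an earlier step is not executed at such a profile. Assume that neither happens. Then some cycle $C$ of step $t$ is not executed at $Q$, and its members always receive objects that are present at step $t$.

An \emph{arc} is a sequence $(j_1,\ldots,j_L)$ of distinct consecutive members of $C$. It is \emph{open} if $j_1,\ldots,j_{L-1}$ report as in $P$, and the report of $j_L$ ranks $\omega_{j_1}$ above her assignment. At $Q$, all of $C$ forms an open arc ending at an agent who misses her TTC assignment. An open arc of length one violates individual rationality. So it suffices to pass, with at most three lifts, from an open arc of length $L\geq2$ to one of length at most $m=\lceil L/2\rceil$.

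Put $i=j_L$, $j=j_m$, $a=\omega_{j_1}$ and $b=\omega_{j_{m+1}}$. Call $(j_1,\ldots,j_m)$ the first half and $(j_{m+1},\ldots,j_L)$ the second half.

\textbf{Step 1.} In the SP case, let $i$ lift $b$ and then $a$ to the top. She does not receive $a$, since the previous profile was not bad. In the BI case, if $i$ ranks $b$ above $a$, the second half is already open. Otherwise let her lift $b$ to just below $a$. By bounded invariance she still receives an object below $a$. In both cases, the second half is now open unless $i$ receives $b$. Assume that she does.

\textbf{Step 2.} Object $b$ is the best object for $j$ among those present at step $t$. So $j$ prefers $b$ both to her assignment and to $a$. Let her lift $a$ to just below $b$. She still receives an object below $b$, since the previous profile was not bad. The first half is now open unless $j$ receives $a$. If she does, then $i$ does not receive $b$, by pair-efficiency. In the BI case this is impossible, because $j$'s lift preserves the recipient of $b$. In the SP case, $i$ receives neither of her top two objects $a$ and $b$, so the second half is open.
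\end{proof}

For a ranking, let $S_q$ be the total weight of the objects ranked $q$th or lower. Its probability is the product of all weights divided by $\prod_qS_q$. A lift from rank $v$ to rank $u<v$ changes $S_q$ only for $u<q\leq v$, and replaces it by a number at most $S_{q-1}$. So it divides the probability by at most $S_u/S_v\leq nW$. Each profile arises by one lift from at most $n^3/2$ profiles. Consequently, the profiles from which $Q$ arises by at most $d$ lifts have total probability at most
\[
\Pr[Q]\sum_{e=0}^d(n^4W/2)^e\leq(n^4W)^d\Pr[Q].
\]
Take $d=3r\lceil\log_2n\rceil$ and sum over bad profiles $Q$. By Lemma 6, this covers every profile counted in $\delta_r(\varphi)$.
\end{proof}

\subsection{On the sharpness of Theorems 1 and 2}

The first example shows that Theorem 1 needs two agents.

\begin{Example}
Let $n=4$, and identify each object with the index of its owner. Let
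\[
P_1:2,3,1,4;\qquad P_2:1,4,2,3;\qquad P_3:1,3,\ldots;\qquad P_4:2,4,\ldots
\]
Set $\varphi(P)=(3,4,1,2)$, whereas $\tau(P)=(2,1,3,4)$. If only agent $1$ changes her report, select her favorite among
\[
(3,4,1,2),\quad(1,4,3,2),\quad(4,1,3,2).
\]
If only agent $3$ changes her report, select her favorite among
\[
(3,4,1,2),\quad(3,1,2,4),\quad(2,1,3,4),\quad(3,1,4,2).
\]
Treat agents $2$ and $4$ by the symmetry $1\leftrightarrow2$, $3\leftrightarrow4$. Each agent faces a fixed menu, and her assignment determines the allocation. So no agent $i$ has a manipulation at any profile $(Q_i,P_{-i})$.

All these allocations are individually rational. They are also pair-efficient. When agent $1$ deviates, agent $4$ has her first choice and agent $1$ can envy only agent $4$. Agent $2$ envies agent $3$ only when the latter has her first choice. When agent $3$ deviates, she has her first choice. Any other envied agent holds object $1$ or $2$ as her own first choice.
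\end{Example}

The second example shows that the factor in Corollary 1 must grow polynomially with $n$.

\begin{Example}
Assume impartial culture, and let $\varphi$ run TTC as if agents $1$ and $2$ owned each other's endowments. This rule is Pareto efficient and admits no manipulation. The expected rank of an agent's TTC assignment is $O(\log n)$ \citep{Knuth}. By symmetry among objects, each of agents $1$ and $2$ thus prefers her true endowment to her assignment with probability $O((\log n)/n)$. Hence $\varepsilon_A(\varphi)=O((\log n)/n)$ and $\varepsilon_M(\varphi)=0$.

However, $\delta(\varphi)\geq1/2$. To see this, repeatedly remove cycles that avoid agents $1$ and $2$, without reading their preferences. The remaining objects split into two classes, according to whether following pointers leads to $\omega_1$ or to $\omega_2$. The best remaining objects of agents $1$ and $2$ are independent and uniform, so they lie in the same class with probability at least $1/2$. In that event $\tau$ executes the pointer path of one of the two agents, and $\varphi$ executes that of the other. The first object common to these paths has different recipients under the two rules.
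\end{Example}

\section{Conclusions}

When manipulations by individuals and by pairs both count, the uniqueness of TTC does not depend on rare profiles. Any departure from TTC is exposed by two agents. In diverse markets with independent preferences, the probability of a departure is at most a polynomial in $n$ and $1/\lambda$ times the probability of violating the axioms. Truncation-invariance gives the same exact characterization but not this robustness.

Two questions remain open. We do not know whether strategy-proofness without non-bossiness gives a polynomial bound for the whole allocation. We also do not know whether the conclusion of Theorem 3 can be reached under impartial culture, since our construction uses the popular house to end its first phase early.

\end{document}
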